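# The Smoothed Complexity of Local Search for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jowhari (2024) proposed to improve a hierarchical clustering by interchanges of nearby subtrees, with the revenue of Moseley and Wang as the objective. We ask how long this search can run when the similarities between the $n$ points are noisy. Our main result is that its smoothed complexity is
$$2^{\Theta(\sqrt{n\log n})}.$$
The upper bound holds for all independent similarities with bounded densities and second moments. The lower bound holds with high probability already for independent uniform similarities in $[0,1]$. For a fixed matrix perturbed by noise of constant magnitude, it holds under every pivot rule, including the greedy and random rules. Without noise, every pivot rule can be forced to take $2^{\Omega(n)}$ steps. Noise therefore shortens the longest runs, but it does not make them polynomial.

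## 1 Introduction

A hierarchical clustering of the points $[n]=\{1,\dots,n\}$ is described by a *HC tree*, an unordered rooted binary tree whose leaves are the points. The set of leaves below a node is a *cluster*. Classical algorithms build such a tree in one pass, by merging or by splitting. Local search starts from a complete tree and repairs it in small steps. This paper is about the number of those steps.

### 1.1 Hierarchical clustering by interchanges

Let $w(i,j)$ be the similarity of $i$ and $j$, and let $|T_{i,j}|$ be the size of the smallest cluster of $T$ containing both. Dasgupta's cost [Das16] is $\sum_{i<j}w(i,j)|T_{i,j}|$. Minimizing it is equivalent to maximizing the revenue of Moseley and Wang [MW17],
$$\mathrm{rev}(T)=\sum_{i<j}w(i,j)\,(n-|T_{i,j}|).$$

We write $((A,B),C)$ when $A$ and $B$ are sibling clusters and $C$ is the sibling of $A\cup B$. An *interchange* replaces this configuration by $((A,C),B)$. It removes the cluster $A\cup B$, creates $A\cup C$, and keeps all other clusters. Put $w(A,B)=\sum_{i\in A,j\in B}w(i,j)$, and define the *density* $d(A,B)=w(A,B)/(|A||B|)$. The change in revenue, or *gain*, is
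$$|B|\,w(A,C)-|C|\,w(A,B)=|A||B||C|\,\big(d(A,C)-d(A,B)\big).\tag{1}$$
An interchange is *profitable* if its gain is positive. A tree with no profitable interchange is *locally optimal*. Adding a constant to all similarities changes no gain, so we allow negative similarities.

Jowhari [Jow24] proved that locally optimal trees have revenue at least $\frac{n-2}{3}\sum_{i<j}w(i,j)$, and that average link trees are locally optimal. He implemented a greedy and a random pivot rule, and asked whether they converge in polynomial time.

### 1.2 Local search on noisy similarities

Exponentially long runs of a local search need exponentially precise weights, and one expects noise to destroy that precision. Smoothed analysis [ST04] makes this expectation formal.

**Definition 1.** An *improving sequence* is a sequence of profitable interchanges. Let $L(w)$ be the maximum length of an improving sequence, over all initial trees. The *smoothed complexity* with parameter $\phi\ge1$ is the supremum of $\mathbb E\,L(w)$ over independent similarities in $[0,1]$ whose probability densities are bounded by $\phi$.

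As usual in this model, the initial tree may depend on the noise. For Max-Cut on a complete graph, the corresponding quantity is polynomial [ABPW17]. Interchanges behave differently because they move whole subtrees. By (1), the search sees only sums of similarities over clusters, and a tree can choose its clusters so that these sums are very precise.

**Our contributions.** We determine the smoothed complexity up to the constant in the exponent. It is $2^{\Theta(\sqrt{n\log n})}$ throughout the range $1\le\phi\le2^{O(\sqrt{n\log n})}$.

The upper bound is $\phi\,2^{O(\sqrt{n\log n})}$ (Theorem 3). It rests on the fact that an affine space of dimension $r$ contains the vectors $(|T_{i,j}|)$ of at most $3^r$ trees.

The lower bound needs no adversarial input. It holds with high probability for independent, identically distributed similarities with any fixed bounded probability density and finite variance (Theorem 8). For one fixed matrix with noise of constant magnitude, we obtain an initial tree from which *every* improving sequence to a local optimum is this long (Theorem 9). In particular, Jowhari's question has a negative answer for both of his rules, even after smoothing.

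The exponent has a simple explanation. A tree holds $\Theta(n\log n)$ bits of information, and our counter runs for $2^{\Omega(k)}$ steps using $O(k)$ numbers of $O(k)$ bits each. The two amounts match at $k=\Theta(\sqrt{n\log n})$.

### 1.3 Related Works

Arslan and Koditschek [AK14] studied an earlier interchange procedure driven by linkage functions, including average linkage, and proved that it terminates. We know of no previous smoothed bound for their procedure or for that of [Jow24]. For flat clustering, see the smoothed analysis of the Hartigan–Wong method in [MvR23].

The FLIP algorithm for Max-Cut has quasi-polynomial smoothed complexity on all graphs [ER17, CGV+20], and polynomial smoothed complexity on complete graphs [ABPW17]. Our upper bound follows the rank method of these papers. What is new is the pair of lemmas about trees that make it applicable.

The closest work is by Michel and Scott [MS24]. They prove a smoothed lower bound of $2^{\Omega(\sqrt n)}$ for 3-FLIP, using Lueker's theorem on random subset sums [Lue98] to tune the gains of a counter. Tuning gains by subset sums is also the basis of our lower bound. Their result allows a random initial solution. However, it uses a specially built sparse graph and an adversarial pivot rule, and it has no matching upper bound. They leave dense graphs and specific pivot rules open for 3-FLIP. For interchanges, we treat complete inputs and all pivot rules, and the bound is tight. We are not aware of another natural local search with matching superpolynomial smoothed bounds.

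Our counter is a chain of doubling gadgets with feedback, a scheme used for bit flips in [MT10, MS24, KV26]. Our second moment argument for subset sums is in the style of [KKLO86, DF89].

Throughout, logarithms are in base 2, and "with high probability" means with probability tending to 1 as $n\to\infty$.

## 2 Bounding the length of improving sequences

Let $v(T)=(|T_{i,j}|)_{i<j}$. The *vector* of an interchange from $T$ to $T'$ is $v(T)-v(T')$. It is integral, and its inner product with $w$ is the gain.

**Lemma 1.** *An affine space of dimension $r$ contains $v(T)$ for at most $3^r$ trees $T$.*

*Proof.* A HC tree resolves each triple $\{i,j,l\}$ in one of three ways, according to the pair it merges first. It merges $i$ and $j$ first if and only if $|T_{i,l}|=|T_{j,l}|$, which is a linear equation in $v(T)$. Distinct trees resolve some triple differently. This settles $r=0$.

Suppose that the space contains at least two trees, and take a triple on which its trees do not all agree. None of the three equations holds on the whole space. So the trees lie in three affine spaces of dimension at most $r-1$, and induction applies. ∎

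Long sequences therefore have large rank. The next lemma shows that the rank has a witness with a short description.

**Lemma 2.** *For all $n$ and $r$, there is a family $\mathcal F$ of at most $(4n)^n64^{r^2}$ linearly independent $r$-tuples of integer vectors with the following property. Every sequence of $3^r$ interchanges that repeats no tree includes $r$ interchanges whose vectors form a member of $\mathcal F$.*

*Proof.* By Lemma 1, the vectors of the sequence have rank at least $r$. Consider the shortest prefix of rank $r$, and let $T_0$ be its first tree. Call a cluster of $T_0$ *broken* if some interchange of the prefix removes it, and *surviving* otherwise.

We claim that at most $r$ clusters are broken. Consider the first removal of a cluster $A\cup B$ of $T_0$, by an interchange $((A,B),C)\to((A,C),B)$. Pick $i\in A$, $j\in B$ and $l\in C$. All trees up to this point satisfy $|T_{i,l}|=|T_{j,l}|$, so all earlier vectors have equal entries at these two pairs. The new vector has entries $|B|$ and $0$ there. Hence the rank increases at this step, which proves the claim.

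In $T_0$, contract the edge above every broken cluster. Call a surviving cluster a *piece* if its parent now has at least three children. A connected set of $e\geq1$ contracted edges produces a node with $e+2\le3e$ children. So there are at most $3r$ pieces.

Take any interchange of the prefix, with configuration $((A,B),C)$. Let $Y$ be the smallest surviving cluster containing $A\cup B$. Since $A\cup B$ is removed, $Y$ contains $A\cup B\cup C$. None of $A,B,C$ lies strictly inside a child of $Y$ in the contracted tree, because that child would then contain $A\cup B$. Thus $A$, $B$ and $C$ are unions of children of $Y$, and these children are pieces.

There are at most $(2n)^n$ choices for $T_0$, and at most $2^n$ for its broken clusters. Given these, an interchange of the prefix is specified by assigning each piece to $A$, $B$, $C$ or none of them. This leaves at most $4^{3r}$ choices for each of the $r$ independent vectors. ∎

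**Theorem 3.** *Suppose that the $w(i,j)$ are independent, have probability densities bounded by $\phi$, and satisfy $\mathbb E\,w(i,j)^2\le1$. Then $\mathbb E\,L(w)\le\phi\,2^{O(\sqrt{n\log n})}$.*

*Proof.* Let $n\ge 3$ and $r=\lceil\sqrt{n\log n}\rceil\ge3$. Fix a member of $\mathcal F$. Choose $r$ coordinates on which its determinant is a nonzero integer, and condition on the other similarities. A change of variables shows that all $r$ gains lie in $(0,\varepsilon]$ with probability at most $(\phi\varepsilon)^r$.

For each member of $\mathcal F$ whose gains are all positive, take its largest gain. Let $\Delta$ be the minimum of these numbers, with $\Delta=\infty$ if there are none. With $a=\phi|\mathcal F|^{1/r}$, a union bound gives $\Pr[1/\Delta\ge x]\le(a/x)^r$. Integrating, we get $\mathbb E\,\Delta^{-2}\le3a^2$.

By Lemma 2, every $3^r$ consecutive steps of an improving sequence gain at least $\Delta$. The total gain is at most $n\|w\|_1$, and $\mathbb E\|w\|_1^2\le n^4$. By the Cauchy–Schwarz inequality,
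$$\mathbb E\,L(w)\le3^r\big(1+\mathbb E[n\|w\|_1/\Delta]\big)\le3^r\big(1+\sqrt3\,n^3\phi\,(4n)^{n/r}64^r\big).$$
The moment condition forces $\phi=\Omega(1)$, so this is the claimed bound. ∎

## 3 A counter made of interchanges

For the lower bound we need a slow instance whose behavior depends on only linearly many sums. Its leaves will later be replaced by blocks of points, so we give them masses.

A *weighted instance* has items with masses $\mu_i$ and symmetric real weights $u(i,l)$. We extend both additively to sets and put $d(A,B)=u(A,B)/(\mu(A)\mu(B))$. Gains are defined by (1), with $u$ in place of $w$ and masses in place of sizes. A gain equals the decrease of $\sum_{i<l} u(i,l)\mu(T_{i,l})$, so improving sequences are finite.

**Lemma 4.** *There is an integer $t$ with the following property. Let $N\ge4$ be even, let $k=4N+5$, and let $\mu_0\ge t^4$. For $i\ge1$, put $\mu_i=t^2$ if $i\equiv1\pmod4$, and $\mu_i=1$ otherwise. There are weights $u$ on the items $0,\dots,k$ and an initial tree such that:*

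1. *All weights are $O(\mu_0)$, and $u(i,l)=0$ whenever $i,l\ge1$ and $|i-l|>18$.*
2. *Every improving sequence from the initial tree to a locally optimal tree has at least $2^{N/2-1}$ steps.*
3. *In every tree reachable by an improving sequence, every gain has absolute value at least $10^{-N-2}t^{-4}$.*
4. *For every configuration $((A,B),C)$ of such a tree, there is an interval $I$ of 19 integers with the following property. Those of $A,B,C$ that avoid item $0$ lie in $I$. The one containing item $0$, if any, consists of item $0$, all items preceding $I$, and some items of $I$.*

We first describe an abstract machine, and then simulate it by trees.

### 3.1 A chain of registers

The machine has registers $0,\dots,N$ with values in $\{0,1,2,3\}$. Registers $0$ and $N$ always hold $3$. The others start at $0$, and they change by the rules in Table 1, applied in any order. A rule applies to register $j$ when its two neighbors hold the listed values, called the *context*, and $j$ holds the source value. The last column is explained after Lemma 5.

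| Row | Register $j$ | Left value | Right value | Source → target | Derivatives |
|---|---|---|---|---|---|
| 1 | odd | odd | 0 | $0\to1$ | $(2,-2,-6)$ |
| 2 | odd | odd | 1 | $1\to2$ | $(6,2,-2)$ |
| 3 | odd | odd | 2 | $2\to3$ | $(10,6,2)$ |
| 4 | $N-1$ | odd | 3 | $0\to3$ | $(14,10,8)$ |
| 5 | odd | even | 3 | $3\to0$ | $(-2,-6,-8)$ |
| 6 | even | 1 | 0 | $0\to1$ | $(1-6z_2,\ -1-6z_1,\ -1)$ |
| 7 | even | 2 | 3 | $1\to2$ | $(5.48-6z_2,\ 7-6z_1,\ -1)$ |
| 8 | even | 3 | 0 | $2\to3$ | $(9-6z_2,\ 15-6z_1,\ 1)$ |
| 9 | even | 0 | 3 | $3\to0$ | $(-2.52-6z_2,\ -9-6z_1,\ -1)$ |

*Table 1: The rules for registers $0<j<N$.*

**Lemma 5.** *In every reachable state, a register in the context of a rule holds the source or the target of that rule. Every run that ends with no applicable rule has at least $2^{N/2-1}$ steps.*

*Proof.* The rules preserve the following three invariants.

- For odd $j<N-1$, the value of $j$ minus the value of $j+1$ is $0$ or $1$ modulo 4.
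- If an even register holds an even value, then its right neighbor holds $0$ or $3$.
- Register $N-1$ holds $0$ or $3$.

The first and third invariants give the first claim.

In each pair $(j,j+1)$, we give the *turn* to one register. For odd $j<N-1$, the left register has the turn exactly when the two values are equal. For even $j$, it has the turn exactly when the values are (odd, $3$) or (even, $0$). In the last pair, register $N-1$ always has the turn. By the invariants and the table, a rule applies to a register $0<j<N$ if and only if it has the turn in both of its pairs.

Suppose that no rule applies. Working leftward from the last pair, we see that the left register has the turn in every pair. Initially this is true of every pair except $(0,1)$.

Let $f_j$ be the number of steps made by register $j$. Register 1 ends at $3$, so $f_1\ge3$. For odd $j<N-1$, the registers $j$ and $j+1$ alternate, so $f_{j+1}=f_j$. For even $j$ with $0<j\le N-4$, each step of $j$ passes the turn to $j+1$. The turn comes back after three steps if the new value of $j$ is odd, and after one step otherwise. These cases alternate, starting with the odd one, so $f_{j+1}\ge2f_j$. Hence $f_{N-3}\ge3\cdot2^{(N-4)/2}\geq 2^{N/2-1}$. ∎

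We store each register in three bits. The codes of $0,1,2,3$ are
$$000,\ 100,\ 110,\ 111\quad\text{in odd registers},\qquad 000,\ 100,\ 010,\ 111\quad\text{in even registers}.$$
In both cases the four codes are affinely independent.

Let $\lambda_j=10^{-j}$. For odd $j$, let $x$ be the bits of register $j$, let $z$ be the bits of register $j+1$, and let $p$ be the first bit of register $j-1$. Define
$$\Psi_j=(x_1+x_2+x_3)(4z_1+8z_2+16p-16)+2x_1-2x_2-6x_3-3z_1-9z_2-6z_1z_2+(2x_3-1)z_3,$$
and put $\Phi=\sum_{j\text{ odd}}\lambda_j\Psi_j$. The last column of Table 1 lists the derivatives of $\Phi$ in the three bits of register $j$, in the given context. The unit is $\lambda_j$ for odd $j$ and $\lambda_{j-1}$ for even $j$.

**Observation 6.** *Fix the context of a rule for register $j$. Start from the source, and flip bits of register $j$ so as to increase $\Phi$.*

1. *In this context, every flip changes $\Phi$ by at least $2\lambda_j$ in absolute value.*
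2. *At the target, no flip increases $\Phi$.*
3. *At every other reachable string, some increasing flip raises the first 0 or lowers the first 1. Lowering is needed only when the right neighbor holds $3$.*

*In particular, $\Phi$ is at least $2\lambda_j$ larger at the target than at any other reachable string.*

*Proof.* Part 1 is read from the table. In row 6 the only increasing path is $000\to100$. In row 7 it is $100\to110\to010$. In the other rows, each derivative has a constant sign that points to the target. Rows 1–3 raise just the first 0. Rows 4 and 8 raise all bits, and rows 5 and 9 lower all bits. ∎

### 3.2 The weighted instance

Item $0$ is the *core*. For $0\le j\le N+1$, item $4j+1$ is the *hub* $K_j$. For $0\le j\le N$, items $4j+2,4j+3,4j+4$ are the *tokens* of register $j$, one for each bit. Such a token is placed with $K_j$ when its bit is 0, and with $K_{j+1}$ when its bit is 1. Let $U_j$ consist of $K_j$ and the tokens placed with it.

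The $i$-th token $a$ of register $j$ has *strength* $\ell_a=i\lambda_j$. We define the weights in four steps, and all other weights are zero. The constants in $O(\cdot)$ do not depend on $t$, $j$, $N$ or $\mu_0$.

**Tokens with tokens.** Suppose that the product of the bits of tokens $a$ and $b$ has coefficient $J$ in $\Phi$. Put $u(a,b)=-J$ if they belong to consecutive registers, and $u(a,b)=J/2$ if they belong to the same register. All these weights are nonpositive.

If $a$ belongs to the earlier of two consecutive registers, the indicator that $a$ and $b$ share a hub is $x_a(1-x_b)$. Within one register it is $1-x_a-x_b+2x_ax_b$. So the total weight inside the sets $U_j$ has the same quadratic part as $\Phi$.

**Tokens with their hubs.** For a token $a$ of register $j$, put $u(a,K_j)=t\ell_a$. Choose $u(a,K_{j+1})=t\ell_a+O(\lambda_j)$ so that the linear parts also agree. Then
$$\text{the total weight inside the sets }U_j\text{ equals }\Phi\text{ plus a constant.}\tag{2}$$

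**Control weights.** For $0\le j\le N$, define the *excess*
$$X_j=u(U_j,U_{j+1})-6t\lambda_j.$$
The strengths in register $j$ sum to $6\lambda_j$, so at this point $X_j=O(\lambda_j)$. A flip in register $j$ preserves $U_j\cup U_{j+1}$. By (2), it changes $X_j$ by the negative of the change in $\Phi$.

For $0<j<N$, consider the 16 pairs with one item among $K_j$ and the tokens of register $j-1$, and the other among $K_{j+1}$ and the tokens of register $j+1$. Their weights affect neither (2) nor any other excess. They add to $X_j$ an arbitrary function that is affine in the bits of each neighbor separately.

The codes are affinely independent. So we can shift $X_j$ by any amounts $O(\lambda_j)$, separately in each of the 16 contexts, with weights $O(\lambda_j)$. Each context belongs to at most one rule. We choose the shifts as follows.

- In the context of a rule, $X_j=-\lambda_j$ at the target.
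- In every other context, $X_j\le-\lambda_j$ for all contents of register $j$.

For $j\in\{0,N\}$, choose $u(K_j,K_{j+1})=O(\lambda_j)$ so that $X_j\le-\lambda_j$ always. By Observation 6,
$$X_j\ge\lambda_j\text{ in the context of a rule, at every reachable string other than the target.}\tag{3}$$

**The core.** Put $u(0,K_j)=6\lambda_j\big(\mu_0+j(t^2+3)\big)/t$.

We record the densities that result. A set $U$ consisting of $K_j$ and some of its tokens has mass $t^2+O(1)$. For a token $a\notin U$ of register $j-1$ or $j$,
$$d(U,a)=t^{-2}u(U,a)+O(\lambda_jt^{-3})=\ell_a/t+O(\lambda_jt^{-2}).\tag{4}$$
For a token of any other register, $d(U,a)=O(\lambda_jt^{-2})$. Next,
$$d(U_j,U_{j+1})=6\lambda_jt^{-3}+X_jt^{-4}+O(\lambda_jt^{-5}),\qquad d(U_j,U_i)=O(\lambda_jt^{-4})\quad(i\ge j+2).\tag{5}$$
Finally, let $S=\{0\}\cup U_0\cup\dots\cup U_{j-1}$. Its mass is $\mu_0+j(t^2+3)+O(1)$, and it is at least $t^4$. For $j\le i\le j+3$ we have $u(S,U_i)=6\lambda_i\mu(S)/t+O(t\lambda_j)$, and so
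$$d(S,U_i)=6\lambda_it^{-3}+O(\lambda_jt^{-5}).\tag{6}$$

### 3.3 The simulation

*Proof of Lemma 4.* A *stack* on $U_j$ is a tree obtained from $K_j$ by attaching its tokens on top, one at a time, in any order. A *group* is either one stack or a *joined pair* $(U_j,U_{j+1})$ of stacks. In the second case we say that register $j$ is *open*. Two consecutive registers cannot both be open.

Call a tree *regular* if it has the form $(\cdots((0,G_1),G_2),\dots)$, where the groups list $U_0,\dots,U_{N+1}$ in order, and it represents a reachable state of the machine in the following sense.

- Every closed register holds the code of its value.
- A rule applies to every open register, and the bits of that register are reachable from the source by flips that increase $\Phi$.

We start from a regular tree that represents the initial state, with all registers closed.

Take $t$ to be a large constant. We list all interchanges of a regular tree by the cluster they remove. By (1), we must compare the density between the two children of this cluster with the density from each child to the cluster's sibling.

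*Case 1: a node $(U,a)$ in the stack $U_j$.* By (4), its children have density $\ell_a/t+O(\lambda_jt^{-2})$. There are three kinds of sibling.

- The sibling is a token $b$. Since $d(a,b)\le0$, pairing the two tokens is unprofitable. By (4), exchanging them is profitable exactly when $\ell_b>\ell_a$. Thus stronger tokens sink.
- The sibling is the cluster $S$ of (6). Both $d(S,U)$ and $d(S,a)$ are $O(\lambda_jt^{-3})$, so neither interchange is profitable.
- The sibling is the other stack $U'$ of a joined pair. Since $d(U,U')=O(\lambda_jt^{-3})$, pairing $U$ with $U'$ is unprofitable. The other interchange moves $a$ to the top of $U'$. If $a$ is not in the open register, then $d(U',a)=O(\lambda_jt^{-2})$ and the move is unprofitable. Otherwise it flips a bit, and (2) and (4) give
$$d(U',a)-d(U,a)=t^{-2}\cdot(\text{change in }\Phi)+O(\lambda_jt^{-3}).$$
By Observation 6, it is profitable exactly when $\Phi$ increases.

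*Case 2: a joined pair $(U_j,U_{j+1})$ with sibling $S$.* By (5) and (6), forming $((S,U_{j+1}),U_j)$ is unprofitable. Forming $((S,U_j),U_{j+1})$ is profitable exactly when $X_j<0$. By (3), this happens exactly at the target. This interchange closes the register, and we count it as one step of the machine.

*Case 3: a node $(S,G)$ with sibling $G'$, where $G$ starts with $U_j$.* We measure densities in units of $\lambda_jt^{-3}$, up to errors $O(1/t)$. Then $d(S,G)$ is $6$ for a stack and $3.3$ for a pair, while $d(S,G')\le0.6$. So exchanging the groups is unprofitable.

If $G$ is a pair, then $d(G,G')\le0.3$. If only $G'$ is a pair, then $d(G,G')$ is $3$. In both cases joining the groups is unprofitable. If both are stacks, then registers $j-1$, $j$ and $j+1$ are closed. By (5) and (6), joining is then profitable exactly when $X_j>0$. By Lemma 5 and the choice of control weights, this happens exactly when a rule applies to register $j$.

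The neighbors of an open register cannot change. Hence profitable interchanges preserve regularity. In every comparison above, the two densities differ by at least $\lambda_{N+1}t^{-4}/2$. All masses are at least 1, so part 3 follows.

Now suppose that a regular tree is locally optimal. Its stacks are sorted, with the weakest token on top. Suppose that register $j$ is open. Its first 0, if any, is on top of $U_j$, because the tokens of register $j-1$ are stronger. If register $j+1$ holds $3$, then the first 1 of register $j$, if any, is on top of $U_{j+1}$. By Observation 6, either a profitable transfer exists, or the register is at its target and can be closed.

So all registers are closed, and by Case 3 no rule applies. Lemma 5 now gives part 2. Part 1 is clear from the construction. For part 4, take $I=[4j-2,4j+16]$, where $U_j$ is the first stack that meets the configuration outside $S$. ∎

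Lemma 4 already gives a worst-case bound. Take $\mu_0=t^4$ and replace item $i$ by a subtree on $\mu_i$ points. Use similarity $u(i,l)/(\mu_i\mu_l)$ between different blocks, and one larger value inside all blocks. By (1), no block is ever broken. Every pivot rule then needs $2^{\Omega(n)}$ steps.

## 4 Random similarities contain the counter

Let $Z(i,j)$, for $i<j$, be independent copies of a fixed random variable with mean 0, variance 1 and a bounded probability density. Constants may now depend on this distribution and on $t$.

We use the local limit theorem for densities [Pet75, Chapter VII]. It states that the density of a sum of $s$ copies, divided by $\sqrt s$, converges uniformly to the standard normal density. Consequently, for large $s$, the density of the sum itself is
$$O(s^{-1/2})\text{ everywhere, and }\Omega(s^{-1/2})\text{ on }[-K\sqrt s,K\sqrt s]\text{ for each fixed }K.\tag{7}$$

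Fix a set $V_0$ of $\lfloor n/4\rfloor$ points and *pools* $P_1,\dots,P_{40}$ of $\lfloor n/160\rfloor$ points each, all disjoint. Pool indices are read modulo 40. Let
$$m=2\big\lceil\sqrt{n/\log n}\,\big\rceil,\qquad\mu_0=|V_0|/m,$$
and let the other masses be as in Lemma 4. Item $i$ will become a block $V_i$ of $\mu_im$ points. We write $W_i=V_0\cup\bigcup_{1\le l\le i-19}V_l$.

**Lemma 7.** *There is a constant $\kappa>0$ with the following property. Let $k\le\kappa\sqrt{n\log n}$ and $\delta=2^{-\kappa\sqrt{n\log n}}$, and fix numbers $\tau(i,l)\in[-1,1]$. With high probability there are disjoint sets $V_i\subseteq P_i$ for $1\le i\le k$, with $|V_i|=\mu_im$ and total size at most $n/1000$, such that*
$$|Z(V_i,W_i)-\tau(i,0)|\le\delta,\qquad|Z(V_i,V_l)-\tau(i,l)|\le\delta\quad\text{for }\max(1,i-18)\le l<i.$$

*Proof.* We choose the blocks in order. Each pool is used many times, so part of the sum over $W_i$ has already been exposed when we choose $V_i$. We cancel this part by choosing points in pairs.

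*Finding pairs.* Let $\varepsilon\le1/1000$. Fix a pool $P$ and a set $S$ with $|S\triangle V_0|\le\varepsilon n$. Call two points $x,y\in P\setminus S$ *balanced for $S$* if $|Z(x,S)+Z(y,S)|\le1$.

The variables $Z(x,S)$, for $x\in P\setminus S$, are independent. By (7), each unit interval in $[-\sqrt n,\sqrt n]$ receives a binomial number of them, with mean $\Theta(\sqrt n)$. Match the points in $[h,h+1)$ with those in $(-h-1,-h]$, for integers $0\le h\le\sqrt n-1$. This shows that the maximum number of disjoint balanced pairs has expectation at least $2c_1n$, where $c_1>0$ does not depend on $\varepsilon$.

Changing one variable changes this maximum by at most 1. By the bounded differences inequality [McD89], it is below $c_1n$ with probability at most $e^{-2c_1^2n}$. There are at most $(e/\varepsilon)^{\varepsilon n}$ sets $S$. Fix $\varepsilon\le c_1/2$ small enough for a union bound. With high probability, every pool then has $c_1n$ disjoint balanced pairs for every such $S$. Call this event $\mathcal E$. We will not condition on it.

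Take $\kappa\le1/200$ small enough that $t^2km\le\varepsilon n$.

*Exposing the weights.* At stage $i$ we look only at weights between unused points of $P_i$ and $V_0\cup\dots\cup V_{i-1}$. Let $F=V_{i-19}$ if $i\ge20$, and let $F$ be a fixed $m$-subset of $V_0$ otherwise. The *test sets* are $F$ and the blocks $V_l$ with $\max(1,i-18)\le l<i$. There are $D\le19$ of them, each of size $\Theta(m)$.

The pool was last examined at stage $i-40$, if ever. Therefore all weights from its unused points to the test sets are still unexposed.

Expose the weights from these points to $W_i\setminus F$. Select $\lfloor c_1n/2\rfloor$ disjoint pairs of unused points that are balanced for $W_i\setminus F$, and stop if this is impossible. At most $\varepsilon n$ pool points are used, so we can stop here only if $\mathcal E$ fails.

*Hitting the targets.* Let $p=\mu_im/2$ and $g=\lfloor n^{1/4}\rfloor$. For large $n$, we have $\sqrt{n/\log n}\le p\le\sqrt n$. A *trial* uses $p$ disjoint lists of $g$ selected pairs. A *candidate* for $V_i$ takes one pair from each list.

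The sum from a candidate to $W_i\setminus F$ has absolute value at most $p$. So the candidate succeeds if each of its $D$ sums to the test sets falls in a specified interval of length $2\delta$, within $O(m)$ of zero. These sums are independent, and each has $\Theta(m^2)$ terms. By (7), the success probability is $\Theta(\pi)$, where $\pi=(\delta/m)^D$.

Condition on all weights from one candidate to the test sets. Another candidate that differs from it in at least $p/2$ lists still has $\Theta(m^2)$ free terms in every sum. It succeeds with conditional probability $O(\pi)$. At most $2^pg^{p/2}$ candidates differ in fewer lists. Since $19\kappa<1/8$, for large $n$ we have
$$2^pg^{-p/2}\le2^{-(1/8-o(1))\sqrt{n\log n}}\le\pi.$$
The number $Y$ of successful candidates therefore satisfies $\mathbb EY=\Theta(g^p\pi)$ and $\mathbb EY^2=O((g^p\pi)^2)$. Hence $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2=\Omega(1)$.

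A trial uses at most $n^{3/4}$ pairs, so we can run $\lfloor n^{1/8}\rfloor$ disjoint, independent trials. Given the past, all of them fail with probability $e^{-\Omega(n^{1/8})}$. The whole procedure thus fails with probability at most $\Pr[\mathcal E^c]+ke^{-\Omega(n^{1/8})}=o(1)$. ∎

**Theorem 8.** *Let the similarities be independent samples from a fixed distribution with a bounded probability density and finite variance. With high probability, $L(w)=2^{\Theta(\sqrt{n\log n})}$.*

*Proof.* By shifting and scaling, we may assume that $w=Z$. The upper bound follows from Theorem 3 and Markov's inequality.

Let $N$ be the largest even integer not exceeding $\frac\kappa5\sqrt{n\log n}$, and take the instance of Lemma 4. Apply Lemma 7 with $\tau(i,l)=u(i,l)/n$. For large $n$ these numbers lie in $[-1,1]$.

In the initial tree, replace each item $i$ by an arbitrary tree on $V_i$. Attach a tree on the remaining points under a new root. For a set $A$ of items, write $V_A$ for the union of its blocks.

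Consider a configuration of a reachable tree of the counter. Let $A$ and $B$ be any two of its three sets, named so that $0\notin A$, and let $i\in A$. By Lemma 4(4), $V_B$ is a union of at most 36 blocks $V_l$ with $l\geq1$ and $|i-l|\le18$, together with $W_i$ if $0\in B$. Lemma 7 and Lemma 4(1) give
$$Z(V_A,V_B)=u(A,B)/n+O(\delta).$$
So an interchange with gain $\gamma$ in the weighted instance has gain
$$\frac mn\,\gamma+O(n\delta)\tag{8}$$
on the blocks. Since $10^{-N}\ge\delta^{2/3}$, Lemma 4(3) shows that (8) has the sign of $\gamma$ for large $n$. Every improving sequence of the counter is therefore an improving sequence for $w$. This gives $L(w)\ge2^{N/2-1}$. ∎

The uniform distribution on $[0,1]$ is admissible for every $\phi\ge1$. Theorems 3 and 8 thus give the smoothed complexity stated in the introduction.

## 5 Every pivot rule is slow

In Theorem 8, a pivot rule might escape the counter by breaking a block. We prevent this with a fixed matrix that holds the blocks together and contributes nothing to the gains of the counter.

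**Theorem 9.** *There are a constant $c>0$ and, for all large $n$, a similarity function $w_0$ with values in $[\frac1{12},\frac{11}{12}]$ with the following property. Let $0<\sigma\le1/100$, and obtain $w$ by adding independent uniform noise from $[-\sigma,\sigma]$ to every similarity. With high probability there is a tree from which every improving sequence to a locally optimal tree has at least $2^{c\sqrt{n\log n}}$ steps.*

*Proof.* Split the points outside $V_0$ and the pools into a set $\Lambda$ of size $\lfloor n/4\rfloor$ and a set $\Gamma$ of size at least $n/4$. Define a symmetric matrix $H$ on these 43 classes as follows.

| Pair of points | $H$ |
|---|---|
| in the same class | $1$ |
| $P_a$ and $P_{a+20}$ | $-1$ |
| $V_0$ and $P_a$, for $21\le a\le40$ | $\mu_a/\mu_0$ |
| $\Lambda$ and $V_0$ | $-1$ |
| $\Lambda$ and a pool, $\Lambda$ and $\Gamma$, or $V_0$ and $\Gamma$ | $-9$ |
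| all other pairs | $0$ |

Put $w_0=(H+10)/12$. We work with $12w-10$. It equals $H$ plus a positive multiple of a matrix $Z$ as in Section 4, whose distribution does not depend on $\sigma$. It differs from $H$ by at most $0.12$ in every entry. Choose the blocks for $Z$ as in the proof of Theorem 8.

Let $x\in V_i$ with $i\ge1$. Then $H(x,V_l)=0$ for all $l\ge1$ with $0<|i-l|\le18$. We also have $H(x,W_i)=0$. Indeed, the blocks $V_{i-20},V_{i-40},\dots$ with positive indices contribute $-\mu_im,+\mu_im,\dots$ in turn. Their number is odd exactly when $x$ lies in one of $P_{21},\dots,P_{40}$, and then $V_0$ contributes the missing $\mu_im$.

By Lemma 4(4), $H$ contributes nothing to any gain of the counter. By (8), the profitable interchanges of the counter are exactly those of the weighted instance.

Let $Q=V_0\cup\dots\cup V_k$, and let $R$ consist of $\Gamma$ and the unused pool points. Start from the tree $((Q,\Lambda),R)$. Here $Q$ carries the initial tree of the counter, and the blocks, $\Lambda$ and $R$ carry arbitrary trees.

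Every interchange is internal to a block, to $\Lambda$ or to $R$, or is an interchange of the counter, or removes one of the clusters in Table 2. Internal interchanges do not affect the counter. The table gives densities with respect to $H$, valid in every reachable state of the counter.

| Cluster | Between its children | From either child to the sibling |
|---|---|---|
| $V_i$, $0\le i\le k$ | $1$ | $0$ |
| $\Lambda$ | $1$ | $\le-1$ |
| $Q$ | $0$ | $\le-1$ |
| $Q\cup\Lambda$ | $>-2$ | $<-3$ |
| $R$ | $\ge-1$ | $<-3$ |

*Table 2: The clusters that are never removed.*

The zeros follow from the identities above and Lemma 4(4). For $V_0$, note that its sibling contains only blocks of index at most 19. The last two rows follow because $V_0$ is more than 99% of $Q$, the set $\Gamma$ is at least half of $R$, the set $\Lambda$ is more than 49% of $Q\cup\Lambda$, and $H\le1$.

In every row the gap is at least 1, and the noise changes it by at most $0.24$. By (1), none of these clusters is ever removed. A locally optimal tree can therefore be reached only when the counter is locally optimal. By Lemma 4(2), this takes at least $2^{N/2-1}$ steps. ∎

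## 6 Concluding Remarks

We showed that interchange local search has smoothed complexity $2^{\Theta(\sqrt{n\log n})}$, and that no pivot rule improves on this for $\phi\ge50$. Our results leave the following questions open.

- Our initial trees depend on the noise, and we find them by solving subset sum problems. What is the running time from a tree chosen before the noise, such as the random trees in the experiments of [Jow24]? Theorem 3 still applies, but our lower bounds do not.
- Does the conclusion of Theorem 9 hold for identically distributed similarities? The noise alone would have to hold the blocks together.
- Similarities often come from a kernel on points in $\mathbb R^d$. If the points are perturbed, the similarities are dependent. What is the smoothed complexity in that model?
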